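# A Finite-Window Proof of Practical Asymptotic Stability in Discrete-Time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Practical Asymptotic Stability, Discounted Optimal Control, Summability Criteria, Near-Optimal Feedback, Reinforcement Learning.

## Summary

A feedback law that nearly maximizes an expected discounted return need not bring a system to its target, but under suitable assumptions it brings the system close. The main theorem of de Priester & Sanfelice (2026) makes this precise for deterministic reinforcement learning (RL). Their argument passes through the regularity of the value function, a pointwise bound on its error, and input-to-state stability (ISS).

This paper derives the theorem from two short lemmas about one finite sum, the state penalty accumulated over a window of fixed length. The sum does not involve the discount factor, and as a result the conclusion is also stronger.

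## Contribution(s)

1. We give an elementary proof of uniform practical asymptotic stability (UPAS) for optimal and near-optimal feedback laws, with a closed-form transient bound.
   **Context:** The established method turns the Bellman equation into a Lyapunov inequality and then into a trajectory bound (Jiang & Wang, 2001; Postoyan et al., 2017). We use neither step. We adapt instead the counting argument behind summability criteria (Teel et al., 2010).
2. We show that the ultimate bound vanishes as the discount factor tends to one and the approximation error tends to zero, at any relative rate.
   **Context:** de Priester & Sanfelice (2026) state an iterated limit in which the error vanishes first.
3. We show by counterexample that two tacit premises of the original statement do not follow from its listed assumptions.
   **Context:** The premises are that the initial distribution has full support and that the admissible class contains near-optimal networks.

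## Abstract

We give a short proof of the theorem of de Priester and Sanfelice that near-optimal feedback laws for discounted RL render a target set uniformly practically asymptotically stable. A compactness argument shows that a small loss in expected return bounds the state penalty over every window of a fixed length. Restarting a solution from the best state in its most recent window then gives the stability estimate. No Bellman equation, Lyapunov function, invariant set, or comparison lemma is needed. The proof also improves the iterated limit in the original theorem to a joint limit.

## 1 Introduction

Discounting lets an optimal controller tolerate a persistent error, so the natural guarantee for discounted RL is practical stability. de Priester & Sanfelice (2026), abbreviated DS below, state such a guarantee for optimal feedback laws (DS Theorem 3.9). Their main result extends it to neural networks whose expected return is within $\delta$ of optimal (DS Theorem 4.5). There are two difficulties. The objective averages over initial states, whereas stability concerns each of them. The objective also gives little weight to late times, whereas stability concerns all times.

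The standard approach to discounted problems builds a Lyapunov function from the value function. It is developed by Postoyan et al. (2017), following Grimm et al. (2005), and underlies later work on dissipativity (Gaitsgory et al., 2018), value iteration (Granzotto et al., 2026), and model mismatch (Moldenhauer et al., 2026). DS defer their proofs, but their intermediate statements lay out the same route. For the first difficulty, they establish continuity of the value functional and of its expectation, pointwise optimality of maximizers, and a class-$\mathcal K$ bound on the pointwise value error. For the second, they use the Bellman equation and the ISS theory of Jiang & Wang (2001), which obtains trajectory bounds from an invariant sublevel set and a comparison lemma.

We replace this chain by two lemmas on the undiscounted penalty of $N+1$ consecutive states. When $\gamma^N\ge 1/2$, where $\gamma$ is the discount factor, this penalty is at most twice the discounted cost. It is a finite sum of continuous functions, so compactness turns a bound on its average excess into a bound at every state. To estimate the state at time $k$, we then look back at most $N$ steps. Some state in that window is close to the target, and the window starting at that state contains time $k$.

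Several ingredients are classical. Deducing stability from a summability bound goes back to Datko (1970), and the closest result in method is the undiscounted criterion of Teel et al. (2010). Finding a good state on a finite horizon by counting is familiar from predictive control and turnpike theory (Grimm et al., 2005; Grüne et al., 2021). Restarting finite-time estimates is a standard way to obtain practical stability (Moreau & Aeyels, 2000). Our contribution is to resolve both difficulties with a single finite sum that is independent of $\gamma$.

Section 2 fixes notation. Section 3 sets up the problem, proves the two lemmas, and treats optimal laws. Section 4 proves the main theorem and discusses the existence of near-optimal networks. Section 5 concludes.

## 2 Preliminaries and Notation

### 2.1 Notation

We write $\mathbb N=\{0,1,\dots\}$. The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are nonempty and compact. The spaces $\mathcal C(\mathcal X)$ and $\mathcal C(\mathcal X,\mathcal U)$ of continuous real-valued and $\mathcal U$-valued maps carry the metric of the supremum norm $|\cdot|_\infty$.

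### 2.2 Preliminaries

**Definition 2.1** (Comparison Functions). The class $\mathcal K$ consists of the continuous, strictly increasing functions $\alpha\colon\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\alpha(0)=0$. As in DS, the class $\mathcal{KL}$ consists of the functions $\beta\colon\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ such that $\beta(r,s)$ is nondecreasing in $r$, is nonincreasing in $s$, and tends to zero both as $r\searrow0$ and as $s\to\infty$.

**Remark.** If $Y$ is a metric space and $F\colon\mathcal X\times Y\to\mathbb R^d$ is continuous, then $y\mapsto F(\cdot,y)$ is continuous in the supremum norm. Indeed, when $y_j\to y$, the map $F$ is uniformly continuous on the compact set $\mathcal X\times\{y,y_1,y_2,\dots\}$.

## 3 Discrete-Time Reinforcement Learning

### 3.1 System Definition

**Assumption 3.1** (Regularity). The dynamics $g\colon\mathcal X\times\mathcal U\to\mathcal X$ and the reward $R\colon\mathcal X\times\mathcal U\to\mathbb R$ are continuous.

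A feedback law $\kappa\in\mathcal C(\mathcal X,\mathcal U)$ and an initial state $x_0^\kappa=x$ determine a solution and, for each $\gamma\in(0,1)$, a value:

$$x_{k+1}^\kappa=g(x_k^\kappa,\kappa(x_k^\kappa)),\qquad V_\gamma^\kappa(x):=\sum_{k=0}^\infty\gamma^kR(x_k^\kappa,\kappa(x_k^\kappa)).$$

Evaluation is jointly continuous, since $|\tilde\kappa(\tilde x)-\kappa(x)|\le|\tilde\kappa-\kappa|_\infty+|\kappa(\tilde x)-\kappa(x)|$. By induction, each $x_k^\kappa$ is continuous in $(x,\kappa)$. In particular, the bounded function $V_\gamma^\kappa$ is measurable.

### 3.2 Reinforcement Learning Formulation

Fix a nonempty compact set $\mathbb K\subset\mathcal C(\mathcal X,\mathcal U)$ of admissible laws and a continuous probability density $p_0\colon\mathcal X\to\mathbb R_{>0}$.

**Problem 1** (RL Problem). Given $\gamma\in(0,1)$, maximize over $\kappa\in\mathbb K$ the expected return

$$\mathcal J_\gamma(\kappa):=\int_{\mathcal X}V_\gamma^\kappa(x)\,p_0(x)\,\mathrm dx.$$

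**Definition 3.1** (Near-Optimality). For $\delta\ge0$, a law $\kappa\in\mathbb K$ is *$(\gamma,\delta)$-optimal* if $\mathcal J_\gamma(\kappa)\ge\sup_{\mathbb K}\mathcal J_\gamma-\delta$.

Let $\mathcal A\subset\mathcal X$ be a nonempty compact target set. Let $\omega\colon\mathcal X\to\mathbb R_{\ge0}$ be continuous and vanish exactly on $\mathcal A$, and set $\overline R:=\max_{\mathcal A\times\mathcal U}R$. The next two assumptions are DS Assumptions 3.6 and 3.7.

**Assumption 3.2** (Control Properties). There are $\underline\alpha,\overline\alpha\in\mathcal K$ and $\kappa_s\in\mathbb K$ such that, for all $x\in\mathcal X$, $u\in\mathcal U$, and $\gamma\in(0,1)$,

$$\text{(i)}\quad \underline\alpha(\omega(x))\le\overline R-R(x,u),\qquad\qquad\text{(ii)}\quad\frac{\overline R}{1-\gamma}-V_\gamma^{\kappa_s}(x)\le\overline\alpha(\omega(x)).$$

**Assumption 3.3** (Ideal Expressivity). For each $\gamma\in(0,1)$, some $\kappa_\gamma^\circ\in\mathbb K$ satisfies $V_\gamma^{\kappa_\gamma^\circ}\ge V_\gamma^\kappa$ on $\mathcal X$ for all $\kappa\in\mathbb K$.

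Integrating this inequality shows that $\kappa_\gamma^\circ$ solves Problem 1, so optimal laws exist.

The purpose of a strictly positive $p_0$ is to make every part of the state space count in the objective. We state this requirement explicitly.

**Assumption 3.4** (Full Support). Every nonempty relatively open set $O\subset\mathcal X$ satisfies $\int_Op_0(x)\,\mathrm dx>0$.

This is automatic when $\mathcal X$ is the closure of its interior. DS do not list it, but their Lemma 3.8 and both of their stability theorems can fail without it.

**Example 1.** Let $\mathcal X=\mathcal U=[0,1]\cup\{2\}$ and

$$g(x,u)=u,\quad R(x,u)=-x,\quad\mathcal A=\{0\},\quad\omega(x)=x,\quad p_0\equiv1.\tag{1}$$

Let $\mathbb K$ consist of two ReLU networks, the zero law and $\kappa(x)=2\max\{x-1,0\}$. Assumptions 3.1–3.3 hold with $\kappa_s=\kappa_\gamma^\circ=0$ and $\underline\alpha(r)=\overline\alpha(r)=r$. Both laws have value $-x$ on $[0,1]$, so both are optimal for every $\gamma$. Yet $\kappa$ generates the constant solution $x_k=2$, which rules out any ultimate bound below $2$.

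### 3.3 Finite-Window Estimates

Assumption 3.2 involves $\underline\alpha$ and $\overline\alpha$ only on $[0,|\omega|_\infty]$. By changing them outside this interval, we may take $\underline\alpha$ unbounded and $\overline\alpha$ bounded. Set $M:=3\sup\overline\alpha$ and, for $r,s\ge0$,

$$\chi(r):=\underline\alpha^{-1}(3\overline\alpha(r)),\qquad\rho_s:=\underline\alpha^{-1}\Big(\frac M{s+1}\Big),\qquad\beta(r,s):=\chi(\min\{r,\rho_s\}).\tag{2}$$

Then $\chi\in\mathcal K$, and $\rho_s$ is positive and decreases to zero. Hence $\beta\in\mathcal{KL}$.

**Definition 3.2** (Window Excess). For $N\in\mathbb N$, $\kappa\in\mathcal C(\mathcal X,\mathcal U)$, and the solution starting at $x$, let

$$E_N^\kappa(x):=\max\Big\{0,\ \sum_{i=0}^N\underline\alpha(\omega(x_i^\kappa))-2\overline\alpha(\omega(x))\Big\}.$$

The first lemma shows that a small excess, for a single window length, controls solutions for all time.

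**Lemma 3.5** (Small Excess Implies Stability). *If $|E_N^\kappa|_\infty\le\overline\alpha(\rho_N)$, then every solution $\{x_k\}_{k\in\mathbb N}$ generated by $\kappa$ satisfies*

$$\omega(x_k)\le\max\{\beta(\omega(x_0),k),\ \chi(\rho_N)\}\qquad\forall k\in\mathbb N.\tag{3}$$

*Proof.* The hypothesis, applied at the state $x_j$, gives

$$\sum_{i=j}^{j+N}\underline\alpha(\omega(x_i))\le3\overline\alpha\big(\max\{\omega(x_j),\rho_N\}\big)\le M\qquad\forall j\in\mathbb N.\tag{4}$$

Fix $k$, let $h:=\min\{k,N\}$, and choose $j\in\{k-h,\dots,k\}$ minimizing $\omega(x_j)$. The window starting at $k-h$ contains these $h+1$ indices. So (4) gives $(h+1)\underline\alpha(\omega(x_j))\le M$, that is, $\omega(x_j)\le\rho_h$. The window starting at $j$ contains $k$, so (4) also gives

$$\omega(x_k)\le\max\{\chi(\omega(x_j)),\ \chi(\rho_N)\}.$$

If $k\ge N$, then $\omega(x_j)\le\rho_N$. If $k<N$, then $j$ was chosen from $\{0,\dots,k\}$, so $\omega(x_j)\le\min\{\omega(x_0),\rho_k\}$. In both cases (3) follows. ∎

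The second lemma shows that near-optimal laws have a small excess.

**Lemma 3.6** (Near-Optimality Implies Small Excess). *Suppose Assumptions 3.1–3.4 hold. For each $N\in\mathbb N$ there is $\delta_N>0$ such that, whenever $\gamma^N\ge1/2$ and $\delta\le\delta_N$, every $(\gamma,\delta)$-optimal law $\kappa$ satisfies $|E_N^\kappa|_\infty<\overline\alpha(\rho_N)$.*

*Proof.* Let $\gamma^N\ge1/2$, $\kappa\in\mathbb K$, and $x\in\mathcal X$. Then

$$\frac12\sum_{i=0}^N\underline\alpha(\omega(x_i^\kappa))\ \le\ \frac{\overline R}{1-\gamma}-V_\gamma^\kappa(x)\ \le\ \overline\alpha(\omega(x))+V_\gamma^{\kappa_\gamma^\circ}(x)-V_\gamma^\kappa(x).$$

The first inequality follows from Assumption 3.2(i) by discarding the nonnegative terms after time $N$. The second follows from Assumption 3.2(ii) and $V_\gamma^{\kappa_s}\le V_\gamma^{\kappa_\gamma^\circ}$. Since also $V_\gamma^\kappa\le V_\gamma^{\kappa_\gamma^\circ}$, we obtain

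$$0\le E_N^\kappa\le2\big(V_\gamma^{\kappa_\gamma^\circ}-V_\gamma^\kappa\big).\tag{5}$$

Hence $I(\kappa):=\int_{\mathcal X}E_N^\kappa\,p_0\,\mathrm dx\le2\delta$ whenever $\kappa$ is $(\gamma,\delta)$-optimal.

The excess is continuous in $(x,\kappa)$, so $\kappa\mapsto E_N^\kappa\in\mathcal C(\mathcal X)$ is continuous by the remark in Section 2.2. Thus $I$ is continuous, and

$$B:=\{\kappa\in\mathbb K:\ |E_N^\kappa|_\infty\ge\overline\alpha(\rho_N)\}$$

is compact. Neither $I$ nor $B$ depends on $\gamma$. For $\kappa\in B$, the function $E_N^\kappa$ is continuous, nonnegative, and not identically zero, so $I(\kappa)>0$ by Assumption 3.4. By compactness, there is $\delta_N>0$ with $I>2\delta_N$ on $B$ (any value works if $B$ is empty). A $(\gamma,\delta)$-optimal law with $\delta\le\delta_N$ therefore lies outside $B$. ∎

### 3.4 Properties of the Optimal Feedback Law

Taking $\delta=0$ recovers DS Theorem 3.9 with explicit bounds.

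**Theorem 3.7** (UPAS of Optimal Feedback Laws). *Suppose Assumptions 3.1–3.4 hold. Let $\beta$ be as in (2), and let*

$$\nu(\gamma):=\chi\big(\underline\alpha^{-1}(2M(1-\gamma))\big),$$

*which is continuous and tends to zero as $\gamma\to1$. For each $\gamma\in(0,1)$, every solution generated by a maximizer in Problem 1 satisfies*

$$\omega(x_k)\le\max\{\beta(\omega(x_0),k),\ \nu(\gamma)\}\qquad\forall k\in\mathbb N.\tag{6}$$

*Proof.* Let $N=N(\gamma)$ be the largest integer with $\gamma^N\ge1/2$. Lemmas 3.6 and 3.5 give (3). By Bernoulli's inequality, $1/2>\gamma^{N+1}\ge1-(N+1)(1-\gamma)$. Thus $1/(N+1)<2(1-\gamma)$, and so $\chi(\rho_N)\le\nu(\gamma)$. ∎

## 4 Approximate Solution

Fix a continuous activation function. Let $\mathcal{NN}$ denote the feedforward networks from $\mathcal X$ to $\mathbb R^m$ of width $n+m+2$ and arbitrary depth. For a given depth, $\kappa_\psi$ denotes the network with parameter vector $\psi$.

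**Problem 2** (Approximate RL Problem). Given $\gamma\in(0,1)$, a depth, and a compact parameter set $\Psi$, maximize $\mathcal J_\gamma(\kappa_\psi)$ over those $\psi\in\Psi$ for which $\kappa_\psi\in\mathbb K$.

DS Theorem 4.5 concerns a solution $\kappa_{\psi^*}$ of Problem 2, with the depth and $\Psi$ chosen so that $\kappa_{\psi^*}$ is $(\gamma,\delta)$-optimal; see their equation (14). The following theorem covers every such network, along with every other $(\gamma,\delta)$-optimal law.

**Theorem 4.1** (UPAS of Near-Optimal Feedback Laws). *Suppose Assumptions 3.1–3.4 hold, and let $\beta\in\mathcal{KL}$ be as in (2). There is a function $\tilde\nu\colon(0,1)\times\mathbb R_{>0}\to\mathbb R_{\ge0}$ such that, for all $\gamma\in(0,1)$ and $\delta>0$, every solution generated by a $(\gamma,\delta)$-optimal law satisfies*

$$\omega(x_k)\le\max\{\beta(\omega(x_0),k),\ \tilde\nu(\gamma,\delta)\}\qquad\forall k\in\mathbb N.\tag{7}$$

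*Moreover,*

$$\lim_{\gamma\to1}\Big(\lim_{\delta\to0}\tilde\nu(\gamma,\delta)\Big)=\lim_{(\gamma,\delta)\to(1,0)}\tilde\nu(\gamma,\delta)=0.$$

*Proof.* Define $\tilde\nu$ as the minimum of a finite set:

$$\tilde\nu(\gamma,\delta):=\min\Big(\{|\omega|_\infty\}\cup\{\chi(\rho_N):\ N\in\mathbb N,\ \gamma^N\ge1/2,\ \delta\le\delta_N\}\Big).$$

Each element of this set is a valid ultimate bound in (7). This is trivial for $|\omega|_\infty$, and follows from Lemmas 3.6 and 3.5 for the others.

For each $N\ge1$, we have $\tilde\nu(\gamma,\delta)\le\chi(\rho_N)$ whenever $\gamma\ge2^{-1/N}$ and $\delta\le\delta_N$. Since $\chi(\rho_N)\to0$, the joint limit is zero. The inner limit exists because $\tilde\nu$ is nondecreasing in $\delta$, so the iterated limit is zero too. ∎

The joint limit means that, for a prescribed ultimate bound, one training tolerance suffices for all discount factors close enough to one. By contrast, the bound on the pointwise value error in DS Lemma 4.4 cannot be made uniform in $\gamma$.

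**Example 2.** Take the data (1) on $\mathcal X=\mathcal U=[0,1]$. Let $\mathbb K$ consist of the laws $\kappa_a(x)=\max\{0,a-|x-a|\}$ for $a\in[0,1/2]$. All assumptions hold with $\kappa_s=\kappa_\gamma^\circ=\kappa_0$. Solutions are constant from time one onward, so

$$V_\gamma^{\kappa_0}-V_\gamma^{\kappa_a}=\frac\gamma{1-\gamma}\,\kappa_a.$$

Choose $\gamma$ so that $\gamma/(1-\gamma)=a^{-3/2}$, and let $a\to0$. The expected loss $a^{1/2}$ tends to zero, while the largest pointwise loss $a^{-1/2}$ diverges. The largest steady-state error is $a$, which vanishes as Theorem 4.1 predicts.

It remains to discuss when near-optimal networks exist. DS Lemma 4.3 derives their existence from universal approximation, but an approximating network need not belong to $\mathbb K$.

**Example 3.** Take the data (1) on $\mathcal X=\mathcal U=[0,1]$, and let $\mathbb K$ contain only $\kappa(x)=x^2/2$. Since $x_k\le2^{-k}x_0$, all assumptions hold with $\underline\alpha(r)=r$ and $\overline\alpha(r)=2r$. ReLU networks are piecewise affine, so for this activation $\mathcal{NN}\cap\mathbb K$ is empty.

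The existence of $\kappa_{\psi^*}$ is therefore a premise of DS Theorem 4.5. It holds whenever the approximation can be carried out inside $\mathbb K$.

**Proposition 4.2** (Existence of Near-Optimal Networks). *Suppose Assumptions 3.1 and 3.3 hold and $\kappa_\gamma^\circ$ lies in the closure of $\mathcal{NN}\cap\mathbb K$. For each $\delta>0$, there are a depth and a parameter vector $\bar\psi$ such that, for every compact $\Psi\ni\bar\psi$, Problem 2 has a solution and all its solutions are $(\gamma,\delta)$-optimal.*

*Proof.* The reward at each time is continuous in $(x,\kappa)$ and bounded by $\max|R|$, so $\mathcal J_\gamma$ is continuous by dominated convergence. Hence some $\kappa_{\bar\psi}\in\mathcal{NN}\cap\mathbb K$ is $(\gamma,\delta)$-optimal. Since $\psi\mapsto\kappa_\psi$ is continuous and $\mathbb K$ is closed, the feasible set of Problem 2 is compact. It contains $\bar\psi$, so the maximum is attained and is at least $\mathcal J_\gamma(\kappa_{\bar\psi})$. ∎

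**Remark.** If $\Psi$ may be chosen freely, Assumption 3.4 can be dropped. Inequality (5) does not use it, and shows that $E_{N(\gamma)}^{\kappa_\gamma^\circ}\equiv0$. By continuity of the excess and Lemma 3.5, every law in $\mathcal C(\mathcal X,\mathcal U)$ close enough to $\kappa_\gamma^\circ$ satisfies (6), whether or not it lies in $\mathbb K$. In the setting of Proposition 4.2, choose $\kappa_{\bar\psi}$ this close and let $\Psi=\{\bar\psi\}$. Then (7) holds for the solution of Problem 2 with $\tilde\nu(\gamma,\delta)=\nu(\gamma)$.

## 5 Conclusion

Practical asymptotic stability of near-optimal discounted RL follows from one compactness argument and one counting argument, both applied to a finite sum of state penalties. The proof gives a closed-form transient bound and an ultimate bound that vanishes jointly in the discount factor and the approximation error. The thresholds $\delta_N$ come from compactness and are not explicit. Lyapunov methods remain useful for questions beyond this theorem, such as exponential rates or rewards that satisfy only a detectability condition.
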